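# Sharp Cooling Conditions for Randomized Relaxation on the Homogeneous MaxFS Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when randomized thermal relaxation almost surely finds a maximum feasible subsystem of $Ax>0$ in finite time. Rows and starting point have unit norm, rows are sampled uniformly with replacement, and step scales and temperatures are prescribed and nonincreasing. If the thermal factor acts on the step length, the step scale must be at most a constant times the temperature. In this class we characterize the schedules that succeed on every instance. In particular, the temperatures $c/\log(i+2)$ admit steps that succeed on every instance if and only if $c>2$. For vanishing steps we find the critical threshold of each instance. For the unit-step method of Amaldi, Belotti and Hauser we lower the sufficient cooling constant from cubic to quadratic in the bound on the iterates, and we show that the new constant is asymptotically optimal in the worst case.

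## 1 Introduction

Our subject is the homogeneous form of the maximum feasible subsystem problem, MaxFS:

> Given $A\in\mathbb R^{m\times n}$ such that $Ax>0$ has no solution, find a point that satisfies the largest possible number of these inequalities.

This is the NP-hard task of finding a linear classifier with the fewest errors [4]. A classical approach runs the relaxation (perceptron) method on randomly drawn rows and keeps the best iterate, as in the pocket algorithm with ratchet [10, 14]. Frean [8] proposed to damp the correction of a large violation by means of a decreasing temperature $t_i$.

Amaldi, Belotti and Hauser [2, Theorem 2] proved a termination guarantee for such a *randomized thermal relaxation* (RTR) method with unit steps. Put
$$M=2\kappa(A)2^{3n/2}+1,\qquad \gamma=(M+\|x^*\|)^2,$$
where $\kappa(A)$ is a condition number and $x^*$ is a normalized optimal solution (see Section 3). They show that an optimum is found almost surely if $t_i\ge c/\log i$ with $c\ge 2M\gamma$. Their bound on the probability of failure after $N$ iterations decays like $N^{-1/\gamma}$. They also indicate that their argument adapts to other variants. We know of no later improvement of this guarantee, and of no matching necessary condition.

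Exact cooling conditions are known for simulated annealing, by the work of Hajek [11], and for more general chains with rare transitions [17, 18]. These results concern a fixed finite state space, whereas RTR iterates can take infinitely many values and their moves can change with time. Recent work on relaxation treats finite convergence for strictly feasible systems [5] and boundedness of the iterates [7, 12], the latter continuing [6, 3]. It does not address whether a maximum feasible subsystem is found.

For unit rows, unit starting points and the monotone schedules of Section 2, we prove the following.

- **Unit steps.** For the algorithm of [2], any $c\ge\Gamma=\frac12(R+\frac12\|x^*\|)^2$ suffices, where $R$ bounds the norms of the iterates. With $R=M+1$ this gains a factor of at least $2M$. For $c>\Gamma$ the failure probability is at most $\exp(-\Omega(N^{1-\Gamma/c}/\log N))$. For no fixed $\delta>0$ can $\Gamma$ be replaced by $(1-\delta)\Gamma$ (Theorem 2).
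- **Vanishing steps.** Each instance has a geometrically defined depth that separates almost sure termination from failure with positive probability (Theorem 3).
- **All instances at once.** One inequality between two numbers computed from the schedule is necessary and sufficient for almost sure termination on every instance (Theorem 4).
- **An absolute cooling constant.** With suitable polynomially decreasing steps, every $c>2$ works on all instances, and no $c\le2$ does. If the thermal factor acts on the step length alone, the failure probability is then $e^{-\Omega(N)}$ (Corollary 6).

Constants in $\Omega(\cdot)$ depend on the instance and the schedule, so these are not polynomial-time guarantees. For unit steps we determine the threshold in the worst case only.

Section 2 describes the methods. Section 3 states the results and proves the guarantees, and Section 4 gives the instances that show their sharpness.

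## 2 Thermal relaxation methods and their schedules

The rows of $A$ have unit length. They may be repeated and are counted with multiplicity. An *instance* is a pair $(A,x_0)$ with $\|x_0\|=1$. A row $a$ is *violated* at $x$ if $a\cdot x\le0$, and its *violation* is then $-a\cdot x$.

Suppose that the row $a_i$ drawn in iteration $i$ has violation $v_i\ge0$ at $x_i$. With probability $p_i$ an RTR method performs the *update* $x_{i+1}=x_i+\eta_ia_i$, where
$$\eta_i=\sigma_i\,e^{-\beta v_i/t_i},\qquad p_i=q_i\,e^{-(1-\beta)v_i/t_i}.\tag{2.1}$$
A *schedule* consists of a number $\beta\in[0,1]$, nonincreasing positive sequences of step scales $\sigma_i$ and temperatures $t_i$, and numbers $q_i\in(0,1]$. All are fixed in advance, and we require
$$\theta:=\sup_i\,\beta\sigma_i/t_i<\infty.\tag{2.2}$$
This is no restriction when $\beta=0$. The class contains three variants described in [2]:

- **(U)** unit steps, the method of [2, Theorem 2]: $\beta=0$, $\sigma_i=1$, $q_i=t_i/t_0$;
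- **(S)** scaled steps: $\beta=0$, $\sigma_i=t_i/t_0$, $q_i=1$;
- **(F)** Frean's rule: $\beta=1$, $\sigma_i=t_i/t_0$, $q_i=1$.

For every $\beta$, the expected step taken in iteration $i$ along a given row with violation $v$ has length $q_i\sigma_ie^{-v/t_i}/m$. We associate two numbers in $[0,\infty]$ with a schedule:
$$\rho=\sup\Big\{v>0:\ \sum_i q_i\sigma_ie^{-v/t_i}=\infty\Big\},\qquad \Lambda=\Big(1+\sum_i\sigma_i^2\Big)^{1/2}.\tag{2.3}$$
Throughout, $\sup\emptyset=0$. The *reach* $\rho$ measures how large a violation the method keeps correcting. For $t_i=c/\log(i+2)$, each of the three variants has $\rho=c$ and $\Lambda=\infty$. The number $\Lambda$ bounds the norms of the iterates on every instance, because an update gives
$$\|x_{i+1}\|^2=\|x_i\|^2-2\eta_iv_i+\eta_i^2\le\|x_i\|^2+\sigma_i^2.\tag{2.4}$$

## 3 Sharp termination guarantees

Let $A_x$ be the subsystem of rows with $a\cdot x>0$.

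**Algorithm 1.** Given an instance and a schedule, set $z_0=x_0$. For $i=0,1,\dots$:

i) draw a row $a_i$ uniformly and independently of the past;

ii) if $a_i$ is violated at $x_i$, perform the update of (2.1) with probability $p_i$; in all other cases set $x_{i+1}=x_i$;

iii) set $z_{i+1}=x_{i+1}$ if $\#A_{x_{i+1}}>\#A_{z_i}$, and $z_{i+1}=z_i$ otherwise.

Let $\mathcal O$ be the set of optimal points and $\tau=\inf\{i:x_i\in\mathcal O\}$. The ratchet vector $z_N$ is optimal exactly when $\tau\le N$. We write $\mathcal F_i$ for the history before iteration $i$.

Let $R$ denote any constant such that almost surely $\|x_i\|\le R$ for all $i<\tau$. As in [3], $1/\kappa(A)$ is the least volume of a parallelepiped spanned by linearly independent rows, measured in its own dimension. By Lemma 7 below, $R=M+1$ is admissible for (U), (S) and (F).

**Theorem 2.** *Consider variant* (U). *Let $x^*\in\mathcal O$ be scaled so that $\min\{a\cdot x^*:a\in A_{x^*}\}=1$, and put $\Gamma=\frac12(R+\frac12\|x^*\|)^2$ and $\ell=\lceil(R+\|x^*\|)^2\rceil$.*

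*i) For every $N$,*
$$\mathbb P[\tau>N]\le\exp\Big(1-\frac1{2\ell m^\ell}\sum_{i<N}\frac{t_i}{t_0}e^{-\Gamma/t_i}\Big).$$
*In particular, suppose $t_i\ge c/\log i$ for all large $i$. If $c\ge\Gamma$, then $\tau<\infty$ almost surely. If $c>\Gamma$, then $\mathbb P[\tau>N]\le\exp(-\Omega(N^{1-\Gamma/c}/\log N))$.*

*ii) For every $\kappa\ge10$ there is an instance with $m=4$, $n=2$ and $\kappa(A)=\kappa$ on which one can take $\Gamma\le\frac12(\kappa+2)^2$, and on which, whenever $t_i\to0$,*
$$\mathbb P[\tau>N]\ge\alpha\exp\Big(-\sum_{i<N}\frac{t_i}{t_0}e^{-\Gamma'/t_i}\Big),\qquad \Gamma'=\tfrac12(\kappa-2)^2,$$
*with $\alpha>0$ independent of $N$. Thus $\mathbb P[\tau=\infty]>0$ for $t_i=c/\log(i+2)$ with $c<\Gamma'$.*

For $R=M+1$ we have $\Gamma\le\gamma$. On the instances of part ii) the threshold is $\frac12\kappa^2+O(\kappa)$, whereas [2] requires $c>8192\,\kappa^3$.

For a nonempty subsystem $B$ put $C_B=\{x:a\cdot x\ge0\text{ for all }a\in B\}$. The closure $\overline{\mathcal O}$ is the union of the cones $C_B$ over the maximum feasible subsystems $B$. Hence every $y\notin\overline{\mathcal O}$ has a smallest positive violation
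$$w(y)=\min\{-a\cdot y:\ a\in A,\ a\cdot y<0\}.$$
Let $X_i$ be the finite set of points $x$ with $\mathbb P[x_i=x,\ \tau>i]>0$. Let $X$ be the set of limits of sequences $y_k\in X_{i_k}$ with $i_k\to\infty$. In analogy with [11], define the *depth*
$$D=\sup\{w(y):\ y\in X\setminus\overline{\mathcal O}\}\le R.$$

**Theorem 3.** *Suppose $\sigma_i\to0$. Then the iterates converge to a random point $x_\infty$, and the following hold.*

*i) If $\rho>0$, then almost surely on $\{\tau=\infty\}$ we have $x_\infty\notin\overline{\mathcal O}$ and $w(x_\infty)\ge\rho$.*

*ii) If $\rho>D$, then $\tau<\infty$ almost surely. If $\rho<D$, then $\mathbb P[\tau=\infty]>0$.*

The case $\rho=D$ is left undecided. For $\beta=0$ and given $(\sigma_i)$ and $(q_i)$, the sets $X_i$ do not depend on the temperatures. For (S) with $t_i=c/\log(i+2)$, the depth is therefore independent of $c$, and it is exactly the critical value of $c$.

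**Theorem 4.** *A schedule gives $\tau<\infty$ almost surely on every instance, in every dimension, if and only if $\rho\ge\Lambda$.*

So (U), (S) and (F) cannot avoid a data-dependent constant in $c/\log(i+2)$. Square-summable steps, familiar from stochastic approximation [16], do avoid it. We first record a rate.

**Theorem 5.** *Let $q_i\equiv1$ and $t_i=c/\log(i+2)$. Suppose $\sigma_i=O(t_i)$, $\sigma_{i+1}/\sigma_i\to1$ and $N^{1-R/c}\sigma_N\to\infty$. Then*
$$\mathbb P[\tau>N]\le\exp\big(-\Omega(N^{1-(1-\beta)R/c})\big).$$
*This applies to* (S) *and* (F) *whenever $c>R$.*

**Corollary 6.** *Let $t_i=c/\log(i+2)$.*

*i) If $c\le2$, every schedule with these temperatures has $\mathbb P[\tau=\infty]>0$ on some instance.*

*ii) If $c>2$, take $q_i\equiv1$ and $\sigma_i=\sigma_0(i+1)^{-s}$, with $\frac12<s<1-\frac1c$ and with $\sigma_0$ so small that $\Lambda<c(1-s)$. Then, for every $\beta\in[0,1]$ and on every instance,*
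$$\mathbb P[\tau>N]\le\exp\big(-\Omega(N^{1-(1-\beta)\Lambda/c})\big).$$

For example, $\sigma_i=(i+1)^{-2/3}$ has $\Lambda\le\sqrt5<7/3$, so $c=7$ is admissible.

The proofs use epochs of favorable updates, as in [2]. For unit steps we bound the sum of the violations in an epoch by telescoping. For vanishing steps, an epoch of fixed length is useful only within distance $O(\sigma_i)$ of $\mathcal O$. The main task is to show that the iterates come this close often enough, and we do so with a family of potential functions.

We use two standard facts. Let $v_B(x)=\max_{a\in B}(-a\cdot x)_+$. By Hoffman's bound [13] there is $H=H(A)$ such that
$$\operatorname{dist}(x,C_B)\le H\,v_B(x)\quad\text{for all }x\text{ and all nonempty }B\subseteq A.\tag{3.1}$$
By Lévy's conditional Borel–Cantelli lemma (see [9]), if the variables $\xi_i\ge0$ are uniformly bounded and $\mathcal F_{i+1}$-measurable, then almost surely
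$$\sum_i\xi_i<\infty\iff\sum_i\mathbb E[\xi_i\mid\mathcal F_i]<\infty.\tag{3.2}$$

We also need four lemmas. The first is the boundedness theorem of Amaldi and Hauser [3, Theorem 6.1], in the form of [2, Lemma 4].

**Lemma 7.** *If $y_{j+1}=y_j+\eta_jb_j$ with $b_j\in A$, $b_j\cdot y_j\le0$ and $0<\eta_j\le\bar\eta$, then*
$$\|y_j\|\le2\max\{\|y_0\|,\ \bar\eta(\kappa(A)2^{3n/2}+1)\}\quad\text{for all }j.$$

Invariant convex sets are used to prove boundedness in [3, 7, 12]. We use one to measure progress. Let $Q_a(x)=x+(1-a\cdot x)a$ be the projection onto the hyperplane $a\cdot x=1$. Let $K$ be the closed convex hull of $0$ and its images under all finite compositions of the maps $Q_a$, $a\in A$.

The set $K$ is compact (compare [1]). Indeed, $Q_a$ can be carried out by relaxation steps of length at most one: move to the hyperplane $a\cdot x=0$ along whichever of $\pm a$ is violated, then add $a$. So Lemma 7 applies to the system with rows $\pm a$, $a\in A$.

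Since $Q_a$ is affine, $Q_a(K)\subseteq K$. An outer normal $g$ of $K$ at $k\in K$ therefore satisfies $(1-a\cdot k)(a\cdot g)\le0$, and so
$$a\cdot g>0\ \Longrightarrow\ a\cdot k\ge1.\tag{3.3}$$
Put $\mu=1+\max_{k\in K}\|k\|$. For a nonempty closed convex set $C$ define the 1-Lipschitz functions
$$\phi_i^C(x)=\operatorname{dist}(x,\,C+\sigma_iK)+\mu\sigma_i.$$

**Lemma 8.** *i) $\operatorname{dist}(x,C)\le\phi^C_{i+1}(x)\le\phi^C_i(x)\le\operatorname{dist}(x,C)+\mu\sigma_i$.*

*ii) Let $a\in A$ satisfy $a\cdot u\ge0$ for all $u\in C$. Let $v=-a\cdot x\ge0$ and $0\le\eta\le\sigma_i$. Then $\phi_i^C(x+\eta a)\le\phi_i^C(x)$. If $v\ge2\mu\sigma_i$, then*
$$\phi_i^C(x+\eta a)\le\phi_i^C(x)-\frac{\eta v}{2\operatorname{dist}(x,C)}.$$

*Proof.* i) The map $\sigma\mapsto\operatorname{dist}(x,C+\sigma K)$ is $(\mu-1)$-Lipschitz on $[0,\infty)$, so adding $\mu\sigma$ makes it increasing. The last inequality holds because $0\in K$.

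ii) For $0\le s\le\eta$, write the projection of $x+sa$ onto the closed convex set $C+\sigma_iK$ as $u+\sigma_ik$ with $u\in C$ and $k\in K$. Put $g=x+sa-u-\sigma_ik$ and $d(s)=\|g\|$. Then $g$ is an outer normal of $K$ at $k$, and
$$\big(\tfrac12d^2\big)'(s)=a\cdot g\le-v+\sigma_i(1-a\cdot k).$$
If $a\cdot g$ were positive, (3.3) would make the right-hand side nonpositive. Hence $a\cdot g\le\min\{0,\mu\sigma_i-v\}$, and $d$ is nonincreasing. For $v\ge2\mu\sigma_i$, integration gives $d(0)^2-d(\eta)^2\ge\eta v$. It remains to note that $d(0)+d(\eta)\le2\operatorname{dist}(x,C)$. □

The next lemma is deterministic. Harks [12] proves convergence with vanishing steps of infinite total length for greedy row selection, when $0$ is interior to the convex hull of the rows. Here the selection and the system are arbitrary.

**Lemma 9.** *Every run satisfies $\|x_i\|\le1+\mu\sigma_0$. If $\sigma_i\to0$, then for each $\delta>0$ the updates with violation at least $\delta$ have finite total length, and $(x_i)$ converges.*

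*Proof.* By Lemma 8, $\phi_i^{\{0\}}(x_i)$ is nonincreasing, which gives the norm bound. Once $2\mu\sigma_i\le\delta$, an update with $v_i\ge\delta$ lowers this nonnegative potential by at least $\eta_i\delta/(2+2\mu\sigma_0)$. This proves the second claim.

Let $y$ be a cluster point. Take any $\delta>0$ so small that $a\cdot y\le-2\delta$ for all rows with $a\cdot y<0$. Choose $i$ such that $\|x_i-y\|+\mu\sigma_i<\delta/2$ and the updates with violation at least $\delta$ from iteration $i$ on have total length below $\delta/2$.

An update along a row with $a\cdot y\ge0$ does not raise $\phi_j^{\{y\}}(x_j)$. While $\|x_j-y\|<\delta$, any other update has violation at least $\delta$, and it raises the potential by at most its length. By induction, $\|x_j-y\|\le\phi_j^{\{y\}}(x_j)<\delta$ for all $j\ge i$. Hence $x_j\to y$. □

The last lemma localizes the perceptron convergence argument [15].

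**Lemma 10.** *Let $q_i\equiv1$ and $L>0$. Call $i$ near if $\operatorname{dist}(x_i,\mathcal O)\le L\sigma_i$. There are constants $\ell\in\mathbb N$ and $G>0$ with the following properties.*

*i) If $i$ is near and $\sigma_{i+\ell}\ge\sigma_i/2$, then $\mathbb P[\tau\le i+\ell\mid\mathcal F_i]\ge m^{-\ell}e^{-G\sigma_i/t_{i+\ell}}$.*

*ii) If $\varepsilon>G\lim_i\sigma_i$, then $\sum_{i\text{ near}}\sigma_ie^{-\varepsilon/t_i}<\infty$ almost surely on $\{\tau=\infty\}$.*

*Proof.* For each maximum feasible subsystem $B$ fix $x_B$ with $a\cdot x_B\ge1$ for all $a\in B$. Put $L'=L+\max_B\|x_B\|$, take an integer $\ell>2L'^2e^{2L'\theta}$, and let $G=\ell L'$.

i) Choose such a $B$ and $u\in C_B$ with $\|x_i-u\|\le L\sigma_i$. The point $\hat x=u+\sigma_ix_B$ satisfies $\|x_i-\hat x\|\le L'\sigma_i$ and $a\cdot\hat x\ge\sigma_i$ for $a\in B$.

In the iterations $j=i,\dots,i+\ell-1$, until $\mathcal O$ is reached, demand that the first violated row of $B$ is drawn and that the update is performed. Since $\eta_j\le\sigma_i$, each such update gives
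$$\|x_{j+1}-\hat x\|^2\le\|x_j-\hat x\|^2-\eta_j\sigma_i.$$
Thus $v_j\le\|x_j-\hat x\|\le L'\sigma_i\le2L'\sigma_j$, and (2.2) yields $\eta_j\ge\frac12\sigma_ie^{-2L'\theta}$. Fewer than $\ell$ such updates are therefore possible, so meeting the demands forces $\tau\le i+\ell$. Each demand is met with conditional probability at least $m^{-1}e^{-L'\sigma_i/t_{i+\ell}}$.

ii) The sequence $\omega_i=\sigma_ie^{-\varepsilon/t_i}$ is nonincreasing. The indices with $\omega_{i+\ell}<\omega_i/2$ contribute at most $2\sum_i(\omega_i-\omega_{i+\ell})\le2\ell\omega_0$ to the sum. Every other index has $\sigma_{i+\ell}\ge\sigma_i/2$. If it is also near, and so large that $G\sigma_i\le\varepsilon$, then
$$\mathbb P[\tau\le i+\ell\mid\mathcal F_i]\ge m^{-\ell}e^{-\varepsilon/t_{i+\ell}}\ge\frac{\omega_i}{2\sigma_0m^\ell}.$$
These conditional probabilities are almost surely summable on $\{\tau=\infty\}$, because
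$$\mathbb E\sum_i\mathbf 1_{\{\tau>i\}}\,\mathbb P[\tau\le i+\ell\mid\mathcal F_i]=\sum_i\mathbb P[i<\tau\le i+\ell]\le\ell.\qquad\square$$

General $q_i$ are handled by *thinning*. Let $W_i$ be independent Bernoulli variables with means $q_i$, and call iteration $i$ active if $W_i=1$. We may realize Algorithm 1 by skipping the inactive iterations and using $q_i=1$ in the active ones. By (3.2), $\sum_iW_i\sigma_ie^{-v/t_i}=\infty$ almost surely for each $v\in(0,\rho)$. So if $\rho>0$, conditioning on $(W_i)$ almost surely leaves a schedule with $q_i\equiv1$, reach at least $\rho$ and the same $\lim\sigma_i$.

*Proof.* (Theorem 2 i) Let $y_0\notin\mathcal O$ with $\|y_0\|\le R$. As long as $y_j\notin\mathcal O$, choose a violated row $b_j\in A_{x^*}$, let $u_j$ be its violation, and put $y_{j+1}=y_j+b_j$. For every $\lambda>0$,
$$\|y_{j+1}-\lambda x^*\|^2\le\|y_j-\lambda x^*\|^2-2u_j+1-2\lambda.$$
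With $\lambda=1$ we see that the path reaches $\mathcal O$ within $\ell$ steps. With $\lambda=\frac12$ we obtain $\sum_ju_j\le\Gamma$.

Condition on $(W_i)$. Let $i_1<\dots<i_J$ be the active iterations below $N$, and put $f_j=e^{-\Gamma/t_{i_j}}$. Group these iterations into epochs of length $\ell$. If $\mathcal O$ has not been reached before the $k$th epoch, the algorithm follows the above path during that epoch with conditional probability at least $m^{-\ell}f_{k\ell}$. Since $1\ge f_1\ge f_2\ge\cdots$, we have $\sum_{j\le J}f_j\le\ell+\ell\sum_{1\le k\le J/\ell}f_{k\ell}$. Therefore
$$\mathbb P[\tau>N\mid(W_i)]\le\exp\Big(-m^{-\ell}\sum_{1\le k\le J/\ell}f_{k\ell}\Big)\le\exp\Big(1-\frac1{\ell m^\ell}\sum_{i<N}W_ie^{-\Gamma/t_i}\Big).$$
Take expectations, using independence and the inequality $\mathbb Ee^{-sW_i}\le e^{-q_is/2}$ for $0\le s\le1$. This gives the stated bound. The two consequences follow because $t_i\ge c/\log i$ implies $t_ie^{-\Gamma/t_i}\ge c\,i^{-\Gamma/c}/\log i$. □

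*Proof.* (Theorem 3) Convergence is part of Lemma 9.

i) By thinning we may assume $q_i\equiv1$. For a nonempty subsystem $T$, put $\xi_i^T=\eta_i$ if $v_T(x_i)\ge2\mu\sigma_i$ and iteration $i$ updates along the first most violated row of $T$. Otherwise put $\xi_i^T=0$. Then
$$\mathbb E[\xi_i^T\mid\mathcal F_i]=\frac{\sigma_i}m\,e^{-v_T(x_i)/t_i}\,\mathbf 1_{\{v_T(x_i)\ge2\mu\sigma_i\}}.\tag{3.4}$$
Lemma 8 and (3.1) give
$$\phi_{i+1}^{C_T}(x_{i+1})\le\phi_i^{C_T}(x_i)-\frac{\xi_i^T}{2H}+\|x_{i+1}-x_i\|\,\mathbf 1_{\{a_i\notin T\}}.\tag{3.5}$$
Fix $\varepsilon\in(0,\rho)$ and $L=2H\mu$. Outside a null set, (3.2) holds for each of the finitely many sequences $\xi^T$, and the conclusion of Lemma 10 ii) holds. Consider a run outside this set with $\tau=\infty$.

Suppose $a\cdot x_\infty<0$, and take $T=\{a\}$. By Lemma 9, $\sum_i\xi_i^T<\infty$. By (3.2) and (3.4), $\sum_i\sigma_ie^{-v/t_i}<\infty$ for every $v>-a\cdot x_\infty$. Hence $-a\cdot x_\infty\ge\rho$.

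It remains to rule out $x_\infty\in\overline{\mathcal O}$. In that case $T=\{a\in A:a\cdot x_\infty\ge0\}$ contains a maximum feasible subsystem, so $C_T\subseteq\overline{\mathcal O}$. The last term of (3.5) is summable by Lemma 9, whence $\sum_i\xi_i^T<\infty$. Since $v_T(x_i)\to0$, relations (3.2) and (3.4) show that $\sigma_ie^{-\varepsilon/t_i}$ is summable over the indices with $v_T(x_i)\ge2\mu\sigma_i$. All other indices are near by (3.1), and Lemma 10 ii) gives summability over them too. This contradicts $\varepsilon<\rho$.

ii) Almost surely $x_\infty\in X$ on $\{\tau=\infty\}$. If $\rho>D$, part i) therefore shows that this event is null.

Now let $\rho<D$, and choose $y\in X\setminus\overline{\mathcal O}$ with $w(y)>\rho$. Take $\delta>0$ such that the open ball $\mathcal B$ of radius $\delta$ about $y$ misses $\mathcal O$ and $v:=w(y)-\delta>\rho$. Then
$$r_i:=\sum_{j\ge i}q_j\sigma_je^{-v/t_j}\longrightarrow0.\tag{3.6}$$
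So there are $i$ and $x\in X_i$ with $\|x-y\|+\mu\sigma_i+r_i<\delta$. Condition on the event $\{x_i=x,\ \tau>i\}$, which has positive probability.

Updates along rows with $a\cdot y\ge0$ do not raise $\phi_j^{\{y\}}(x_j)$. In $\mathcal B$ the other rows have violation at least $v$, so together they raise it by at most $q_j\sigma_je^{-v/t_j}$ in conditional expectation. Thus $\phi_j^{\{y\}}(x_j)+r_j$, $j\ge i$, stopped on leaving $\mathcal B$, is a nonnegative supermartingale. It starts below $\delta$ and is at least $\delta$ at the exit time. By the maximal inequality, the iterates stay in $\mathcal B$ forever with positive probability. □

*Proof.* (Theorem 4, sufficiency) Let $\rho\ge\Lambda$.

If $\lim\sigma_i>0$, then $\rho=\Lambda=\infty$, and by thinning we may assume $q_i\equiv1$. Since $0\in\overline{\mathcal O}$, Lemma 9 makes every index near for $L=(1+\mu\sigma_0)/\lim\sigma_i$. The series in Lemma 10 ii) diverges for every $\varepsilon$, so $\mathbb P[\tau=\infty]=0$.

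If $\sigma_i\to0$, then Theorem 3 i) gives $\|x_\infty\|\ge w(x_\infty)\ge\Lambda$ almost surely on $\{\tau=\infty\}$. By (2.4), this requires that $\Lambda<\infty$ and that every iteration is an update with $a_i\cdot x_i=0$. As there are finitely many rows, $a_i\cdot x_\infty=0$ for large $i$. But then $\|x_{i+1}-x_\infty\|^2=\|x_i-x_\infty\|^2+\sigma_i^2$ for large $i$, which contradicts convergence. □

*Proof.* (Theorem 5) Use the variables $\xi_i^A$ defined above. By (3.5), $\sum_i\xi_i^A\le2H(1+\mu\sigma_0)$. On $\{\tau>N\}$, each nonzero $\xi_i^A$ with $i<N$ is at least $\sigma_N(N+2)^{-\beta R/c}$. Their number is therefore at most a deterministic quantity
$$J_N=O(N^{\beta R/c}/\sigma_N)=o(N^{1-(1-\beta)R/c}).$$

Apply Lemma 10 with $L=2H\mu$, and choose $i_0$ such that $\sigma_{i+\ell}\ge\sigma_i/2$ for $i\ge i_0$. Form $k=\lfloor(N-i_0)/\ell\rfloor$ consecutive epochs of length $\ell$ from $i_0$ on. Call the epoch starting at $i$ a success if $\xi_i^A>0$ or $\tau\le i+\ell$.

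If $\tau\le i$, success is certain. If $\tau>i$ and $v_A(x_i)\ge2\mu\sigma_i$, its conditional probability is at least $m^{-1}(N+2)^{-(1-\beta)R/c}$. In the remaining case $i$ is near, because $C_A\subseteq\overline{\mathcal O}$. Lemma 10 i) then bounds the probability below by a positive constant, since $\sigma_i\le2\sigma_{i+\ell}=O(t_{i+\ell})$.

The number of successes thus stochastically dominates a binomial variable with $k$ trials and success probability $p=\Omega(N^{-(1-\beta)R/c})$. On $\{\tau>N\}$ this number is at most $J_N$, and $J_N\le kp/2$ for large $N$. Chernoff's inequality gives $\mathbb P[\tau>N]\le e^{-kp/8}$. □

*Proof.* (Corollary 6) i) Since $q_i\sigma_i$ is bounded, $\rho\le c$. So $\rho<\Lambda$ if $\Lambda=\infty$. If $\Lambda<\infty$, the Cauchy–Schwarz inequality gives $\sum_i\sigma_i(i+2)^{-v/c}<\infty$ for $v>c/2$, and so $\rho\le c/2\le1<\Lambda$. In both cases the necessity part of Theorem 4, proved in Section 4, applies.

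ii) Apply Theorem 5 with $R=\Lambda$. □

## 4 Some extremal instances

Two constructions remain to be given. Both yield infeasible systems.

**Orthogonal updates.** The first one makes (2.4) tight for a prescribed number of iterations.

*Proof.* (Theorem 4, necessity) Let $\rho<\Lambda$. Write $e_0,\dots,e_d$ for the standard basis of $\mathbb R^{d+1}$, and choose $d$ so large that
$$y=e_0+\sum_{i=0}^{d-1}\sigma_ie_{i+1}$$
has $\|y\|>\rho$. Put $u=y/\|y\|$ and $x_0=e_0$. Let $A$ consist of $e_1,\dots,e_d$, the row $u$, and $d+2$ copies of $-u$. A point with $u\cdot x\ge0$ satisfies at most $d+1$ rows and is not optimal.

With positive probability the first $d$ iterations update along $e_1,\dots,e_d$ in turn. These violations are all zero, so $x_d=y$ and $\tau>d$. Drawing $u$ afterwards leaves the iterate unchanged. Hence $y\in X_i$ for all $i\ge d$.

Choose $\delta>0$ such that $v:=\|y\|-\delta>\rho$ and only the copies of $-u$ are violated in the open ball of radius $\delta$ about $y$. Their violation there is at least $v$, and the ball misses $\mathcal O$. Define $r_i$ by (3.6) and take $i\ge d$ with $r_i<\delta$. Given $\{x_i=y,\ \tau>i\}$, the process $\|x_j-y\|+r_j$, stopped on leaving the ball, is a nonnegative supermartingale that starts below $\delta$. So with positive probability the ball is never left. □

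**A planar trap for unit steps.** In the second construction, two nearly opposite rows raise the iterate to a height close to $\kappa$. They also tend to undo any incomplete descent. Escape then requires corrections whose violations add up to about $\kappa^2/2$.

*Proof.* (Theorem 2 ii) Choose $\epsilon\in(0,1/\sqrt2)$ and $s=\sqrt{1-\epsilon^2}$ with $2s\epsilon=1/\kappa$. Then $\epsilon\le1/(\sqrt2\kappa)$. Let $A$ have the rows
$$(s,\epsilon),\qquad(-s,\epsilon),\qquad(0,-1),\qquad(0,-1),$$
and let $x_0=(s/2,\sqrt{1-s^2/4})$. The system is infeasible and $\kappa(A)=\kappa$. The point $x^*=((1+\epsilon)/s,-1)$ satisfies three rows, is correctly scaled, and has $\|x^*\|\le2$. Put $Y=s^2/(2\epsilon)=s^3\kappa\in[\kappa-1,\kappa]$.

A point $(\pm s/2,h)$ with $h\ge0$ is not optimal, and only two kinds of update are possible there.

- The height falls to $h-1$, with probability $\frac12q_ie^{-h/t_i}$.
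- If $h\le Y$, the row $(\mp s,\epsilon)$ has violation $\epsilon(Y-h)\le\frac12$. With probability at least $\frac14q_ie^{-1/(2t_i)}$, the first coordinate changes sign and the height rises to $h+\epsilon$.

The points $(\pm s/2,h)$ with $-1\le h<0$ are optimal. So $\tau$ is the first time at which the height $h_i$ is negative. Before that time $0\le h_i\le Y+\epsilon$. We may therefore take $R=\kappa+1$, which gives $\Gamma\le\frac12(\kappa+2)^2$.

Put $\psi(h)=\frac12(h-1)_+^2$ and $g_i(h)=1-e^{-\psi(h)/t_i}$. Then $0\le g_i\le g_{i+1}\le1$. For $h\ge1$ we have
$$h+\psi(h-1)\ge\psi(h)+1,\qquad\psi(h+\epsilon)-\psi(h)\ge\epsilon^2/2.$$
On $\{\tau>i\}$ write $h=h_i$ and $\Delta=\mathbb E[g_i(h_{i+1})-g_i(h)\mid\mathcal F_i]$. If $h\le1$, then $g_i(h)=0$ and $\Delta\ge0$. If $h>1$, the downward move contributes at least
$$-\tfrac12q_i\,e^{-1/t_i}\,e^{-\psi(h)/t_i}\tag{4.1}$$
to $\Delta$. If $1<h\le Y$, the upward move contributes at least
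$$\tfrac14q_i\,e^{-1/(2t_i)}\big(1-e^{-\epsilon^2/(2t_i)}\big)\,e^{-\psi(h)/t_i}.\tag{4.2}$$
Because $t_i\to0$, the sum of (4.1) and (4.2) is nonnegative for all large $i$, uniformly in $h$. If $h>Y$, then $\psi(h)\ge\Gamma'$, and $e^{-1/t_i}\le\frac12\le g_i(h)$ for large $i$. In this case (4.1) gives $\Delta\ge-\frac12q_ie^{-\Gamma'/t_i}g_i(h)$.

Let $Z_i=g_i(h_i)\mathbf 1_{\{\tau>i\}}$. Since $g_i$ vanishes at negative heights, the three cases show that for all $i$ from some $i_0$ on,
$$\mathbb EZ_{i+1}\ge\big(1-\tfrac12q_ie^{-\Gamma'/t_i}\big)\,\mathbb EZ_i\ge\exp\big(-q_ie^{-\Gamma'/t_i}\big)\,\mathbb EZ_i.$$
For $i_0$ large, $\alpha:=\mathbb EZ_{i_0}$ is positive, because with positive probability the height rises above $1$ and does not fall before time $i_0$. For $N\ge i_0$ the claim follows from $\mathbb P[\tau>N]\ge\mathbb EZ_N$ and $q_i=t_i/t_0$. For $N<i_0$ it follows from $\mathbb P[\tau>N]\ge\alpha$. □
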